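# Deterministic Approximation Schemes for Cost-Balanced Clustering under $\ell_p$ and Ordered Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-balanced clustering asks for a partition of $n$ points in $\mathbb R^d$ into $k$ clusters whose most expensive cluster is as cheap as possible. Deshpande, Louis, Patel and Singh gave randomized $(1+\varepsilon)$-approximations for its $k$-means and $k$-median versions in time $2^{\mathsf{poly}(k/\varepsilon)}nd$. We give a deterministic $(1+\varepsilon)$-approximation for both problems in time
$$\mathsf{poly}(k/\varepsilon)\cdot nd+(k/\varepsilon)^{O(k/\varepsilon)},$$
so the exponential term no longer multiplies the input size.

We also treat the problem in which a cluster costs the $\ell_p$ norm of its distances, for any $p\in[1,\infty]$, and every cluster has its own budget. Here we obtain a deterministic $(1+\varepsilon)$-approximation in time $2^{\tilde O(k/\varepsilon)}nd$, with no dependence on $p$ or on the budgets. The candidate lists used in earlier work cannot have size independent of both $p$ and $n$. Finally, we give a parameterized approximation scheme when the cost of a cluster is any ordered norm of its distances.

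## 1 Introduction

The $k$-means and $k$-median objectives add up the costs of all clusters, and so allow one cluster to carry nearly all of the cost. When each cluster is served by its own facility, it is more natural to bound each cluster's cost separately. Deshpande, Louis, Patel and Singh [DLPS] call this *cost-balanced clustering*. It is also known as minimum-load clustering. We study the following general form.

**Definition 1.1 ($\ell_p$ cost-balanced $k$-clustering with budgets).** For $p\in[1,\infty]$, let $\mathrm{cost}_p(O,c)$ be the $\ell_p$ norm of the vector $(\|x-c\|)_{x\in O}$. Given $n$ points $X\subset\mathbb R^d$ and budgets $b_1,\dots,b_k>0$, find a partition $O_1,\dots,O_k$ of $X$ and centers $c_1,\dots,c_k\in\mathbb R^d$ that minimize
$$\max_{i\in[k]}\ \mathrm{cost}_p(O_i,c_i)/b_i .$$

With unit budgets, $p=1$ gives cost-balanced $k$-median, and $p=2$ gives the square root of the cost-balanced $k$-means objective.

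**Definition 1.2 (Ordered cost).** For weights $1=w_1\ge\dots\ge w_n\ge0$, the ordered norm of a nonnegative vector is $f(v)=\sum_j w_jv_j^\downarrow$, where $v_j^\downarrow$ is its $j$th largest entry. We write $\mathrm{cost}_f(O,c)=f((\|x-c\|)_{x\in O})$.

### 1.1 Our Results

Our first result strengthens Theorems 1.6 and 1.7 of [DLPS].

**Theorem 1.3.** *A deterministic algorithm computes a $(1+\varepsilon)$-approximation to cost-balanced $k$-means, and to cost-balanced $k$-median, in time $\mathsf{poly}(k/\varepsilon)\,nd+(k/\varepsilon)^{O(k/\varepsilon)}$.*

The best earlier algorithms we know of are randomized. They take time $(k/\varepsilon)^{O(k/\varepsilon)}nd$ for means and $2^{\tilde O(k/\varepsilon^{O(1)})}nd$ for medians [DLPS]. For means, we keep the exponential term but separate it from $nd$. The running time is now near-linear for $(k/\varepsilon)\log(k/\varepsilon)$ up to a small multiple of $\log n$, instead of $O(\log\log n)$. For medians, we also reduce the exponent.

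For general $p$, [DLPS] give only a bi-criteria guarantee, in polynomial time and with additional clusters. We give an approximation scheme with $k$ clusters.

**Theorem 1.4.** *For every $p\in[1,\infty]$ and all budgets, a deterministic algorithm computes a $(1+\varepsilon)$-approximation to the problem of Definition 1.1 in time $2^{O((k/\varepsilon)\log(k/\varepsilon)\log^2(1/\varepsilon))}\,nd$. The hidden constant is absolute.*

In particular, whenever the budgets can be met, we meet all of them within a factor $1+\varepsilon$, however widely they differ.

**Corollary 1.5.** *For every monotone norm $g$ on $\mathbb R^k$, given by an evaluation oracle, the same guarantee holds for minimizing $g((\mathrm{cost}_p(O_i,c_i))_{i\in[k]})$.*

**Theorem 1.6.** *For every ordered norm $f$ and every monotone symmetric norm $g$, given by an evaluation oracle, a deterministic algorithm computes a $(1+\varepsilon)$-approximation to the minimum of $g((\mathrm{cost}_f(O_i,c_i))_{i\in[k]})$ in time $2^{\mathsf{poly}(k/\varepsilon)}\mathsf{poly}(n,d)$.*

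The earlier algorithms build a list that, for any fixed partition, is likely to contain good centers for that partition. Such a list must grow exponentially with $p$.

**Proposition 1.7.** *Let $100\le p<\infty$ and $k=2$, with unit budgets. There is a set $X$ with the following property. Suppose a random list contains, for each fixed partition of $X$ with probability at least $1/2$, a pair of centers within a factor $1.01$ of the best for that partition. Then its expected size is at least $\lfloor1.01^p\rfloor/4$.*

**Organization.** Section 2 proves Theorem 1.4 and Corollary 1.5. Section 3 refines that algorithm to prove Theorem 1.3. Sections 4 and 5 prove Theorem 1.6 and Proposition 1.7. Appendix A constructs the candidate centers.

### 1.2 Related Work

**Cost-Balanced Problems.** The schemes of [DLPS] combine the candidate lists of Bhattacharya, Jaiswal and Kumar [BJK18] with makespan scheduling. We keep their reduction from assignment to scheduling. Bandyapadhyay et al. [BFG+21] use the same lists for fair minimum-load clustering. Herold, Kipouridis and Spoerhase [HKS24, HKS25] introduced objectives with an inner and an outer norm, and gave a polynomial-time $O(k)$-approximation for monotone symmetric norms in general metrics.

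**Approximation Schemes for Other Objectives.** Feldman, Monemizadeh and Sohler [FMS07] obtained a randomized additive running time for ordinary $k$-means. Cohen-Addad, Saulpic and Schwiegelshohn [CSS23] gave deterministic schemes for ordinary $k$-means and $k$-median.

Repeatedly moving a center towards a badly served point is a technique of Bădoiu and Clarkson [BC03]. Abbasi et al. [ABB+23] sample such *witnesses* to handle any monotone norm of the nearest-center distances. Bhore, Gadekar and Inamdar [BGI25] extend that approach to constrained sum objectives. Our search follows this paradigm, but must control the cost of each cluster separately.

**Lower Bounds.** Karthik and Minzer [KM26] show that, under Almost ETH, ordinary $k$-means and $k$-median have no scheme with running time $2^{(k/\varepsilon)^{1-\Omega(1)}}\mathsf{poly}(n,d)$, in a range that includes $1/\varepsilon=\sqrt k$. The proof of Corollary 1.5 reduces these problems to $(k/\varepsilon)^{O(k)}$ instances of Definition 1.1. Hence the exponent in Theorem 1.4 is nearly optimal under that hypothesis. We claim no such bound for equal budgets.

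**Sketching.** Section 3 uses the greedy subspace and extra coordinate of Sohler and Woodruff [SW18], and the exponential grids of Har-Peled and Mazumdar [HPM04]. Dimension $O(k/\varepsilon)$ is known for $k$-means [CEM+15]. Lemma A.1 combines kernel herding [CWS10] with merge-and-reduce [Mat95]; see also [KL19].

### 1.3 Proof Overview

We do not try to recover the optimal partition. Given tentative centers, the *price* of a point is the least load it can place on any of them, relative to the budgets. If the badly served points have small total price, we reassign them and the current centers suffice. Otherwise they carry an $\Omega(\varepsilon/k)$ fraction of the total price, whatever $p$ and the budgets are. They then reveal either a location for a new center or a direction in which to move an existing one. We find such locations and directions deterministically in linear time.

For $p\le2$, an amortized analysis shows that $O(1/\varepsilon)$ moves per center suffice. We run this search on a compressed instance to obtain Theorem 1.3. For ordered norms, we replace prices by uniform weights on groups of points with similar distances to the centers, and assign the points by dynamic programming.

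**Notations:** We assume $k\ge2$ and $0<\varepsilon\le1/2$. It suffices to prove ratios $1+O(\varepsilon)$ with absolute constants. Points may repeat. Clusters may be empty, since splitting off singletons increases no cost. For weights $y$ we write $y(S)=\sum_{x\in S}y(x)$. Running times count real arithmetic operations, including exponentials, logarithms and rounding.

## 2 $(1+\varepsilon)$-Approximation for $\ell_p$ Cost-Balanced Clustering

The next two lemmas replace sampling, and are proved in Appendix A. In both, $\pi$ is a given probability distribution on $X$, and $0<\eta\le1/2$.

**Lemma 2.1.** *In time $\mathsf{poly}(1/\eta)nd$ one can compute a set $\mathrm{Seeds}(\pi)\subseteq X$ of size $\mathsf{poly}(1/\eta)$ such that every closed ball of radius $R$ and weight at least $\eta$ has a seed within $7R$ of its center.*

**Definition 2.2.** A point $x$ is a *witness* for $(c,o)$ if $\|x-c\|>(1+\varepsilon)\|x-o\|$. We write $\kappa(x)$ for the cosine of the angle between $x-c$ and $o-c$.

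For a witness, put $s=\|x-c\|$, $R=\|x-o\|$ and $D=\|o-c\|$. Since $1-(1+\varepsilon)^{-2}\ge\varepsilon$,
$$2sD\,\kappa(x)=s^2+D^2-R^2\ge\varepsilon s^2+D^2\ge2\sqrt\varepsilon\,sD. \tag{1}$$
Thus every witness has $\kappa(x)\ge\sqrt\varepsilon$.

**Lemma 2.3.** *Given $c$, one can compute a set $\mathrm{Moves}(c,\pi)$ with the following property. Let $o\in\mathbb R^d$ and $\gamma\ge\sqrt\varepsilon$ be such that the witnesses for $(c,o)$ with $\kappa\ge\gamma$ have weight at least $\eta$. Then some $c'\in\mathrm{Moves}(c,\pi)$ satisfies*
$$\|c'-o\|^2\le(1-\beta^2/8)\|c-o\|^2.$$
*There are two versions.*

- *(a) $\beta=\sqrt\varepsilon$, with size $Q$ and time $Qnd$, where $Q=(1/\varepsilon)^{O(\log(1/\eta))}$.*
- *(b) $\beta=\gamma$, with size $\mathsf{poly}(d/(\varepsilon\eta))$ and time $(d/\varepsilon)^{O(d)}\mathsf{poly}(1/\eta)\,n$.*

**Theorem 2.4 ([JP01]).** *A $(1+\varepsilon)$-approximate minimum-makespan schedule of $n$ jobs on at most $k$ unrelated machines can be computed deterministically in time $(k/\varepsilon)^{O(k)}n$.*

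> **Algorithm 1: Center Search**
>
> **Input:** $X$, a finite $p$, budgets $b_i$, an error parameter $\varepsilon$ and a depth $T$.
> **Output:** The best clustering recorded.
>
> Let $\eta=\varepsilon/(4k^2)$. Explore the following tree to depth $T$. A node is a tuple $(c_i)_{i\in I}$ with $I\subseteq[k]$, and the root has $I=\emptyset$. At each node:
>
> 1. If $I\neq\emptyset$, apply Theorem 2.4 with processing times $(\|x-c_i\|/b_i)^p$ for $i\in I$. Record the resulting clustering.
> 2. Set the price $y(x)=\min_{i\in I}(\|x-c_i\|/b_i)^p$, or $y\equiv1$ if $I=\emptyset$. If $y(X)=0$, the node is a leaf. Otherwise let $\pi=y/y(X)$.
> 3. For each $i\notin I$ and $c\in\mathrm{Seeds}(\pi)\cup\{c_j:j\in I\}$, create a child that adds the center $c_i=c$.
> 4. For each $i\in I$ and $c\in\mathrm{Moves}(c_i,\pi)$, create a child that replaces $c_i$ by $c$.

For the analysis, fix a target clustering $(O_i,o_i)_{i\in[k]}$. Let $B_1,\dots,B_k>0$ be any common multiple of the budgets with $\mathrm{cost}_p(O_i,o_i)\le B_i$ for all $i$. Scaling the budgets does not change the tree, so assume $b_i=B_i$. For nonempty $O_i$, let
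$$r_i=B_i|O_i|^{-1/p}.$$

At a node, let $D_i=\|c_i-o_i\|$. Call $i\in I$ *overloaded* if $\mathrm{cost}_p(O_i,c_i)>(1+2\varepsilon)B_i$. Minkowski's inequality gives $\mathrm{cost}_p(O_i,c_i)\le B_i+|O_i|^{1/p}D_i$, so
$$i\text{ overloaded}\ \Longrightarrow\ D_i>2\varepsilon r_i. \tag{2}$$

Define sets $W_i\subseteq O_i$ as follows.

- If $i\notin I$, let $W_i=O_i$.
- If $i\in I$ is not overloaded, let $W_i=\emptyset$.
- If $i$ is overloaded, order the witnesses for $(c_i,o_i)$ in $O_i$ by decreasing $\kappa$. Let $W_i$ be the shortest prefix with $\mathrm{cost}_p(O_i\setminus W_i,c_i)\le(1+2\varepsilon)B_i$. Let $\gamma_i\ge\sqrt\varepsilon$ be the value of $\kappa$ at its last point.

The prefix exists because removing all witnesses leaves cost at most $(1+\varepsilon)B_i$.

**Lemma 2.5.** *At each node, either $X$ can be assigned to the current centers with each cost at most $(1+\varepsilon)(1+2\varepsilon)B_i$, or $\pi(W_i)\ge2\eta$ for some $i$.*

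*Proof.* If $I=\emptyset$, some $W_i$ has weight at least $1/k$. Otherwise, let $W=\bigcup_iW_i$ and $\Lambda=(1+2\varepsilon)^p$. The points of $O_i\setminus W_i$ have total processing time at most $\Lambda$ on machine $i$. In particular, $y(X\setminus W)\le k\Lambda$.

If $y(W)\le\varepsilon\Lambda$, send every point of $W$ to a machine attaining its price. The makespan is then at most $(1+\varepsilon)\Lambda$, which gives the first alternative. If $y(W)>\varepsilon\Lambda$, then $\pi(W)\ge\varepsilon/(k+\varepsilon)\ge2k\eta$, which gives the second. ∎

The next lemma is a variant of the usual adaptive sampling argument [ADK09]. Its constants depend neither on $p$ nor on the scales attached to the centers.

**Lemma 2.6.** *Let $A$ be a finite family of points with scales $t_a>0$. Let $y(x)=\min_{a\in A}(\|x-a\|/t_a)^p$, or $y\equiv1$ if $A=\emptyset$. Suppose $O_i\neq\emptyset$ and no point of $A$ is within $56r_i$ of $o_i$. Then the set $G=\{x\in O_i:\|x-o_i\|\le8r_i\}$ satisfies $y(G)\ge y(O_i)/2$.*

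*Proof.* Put $z_x=\|x-o_i\|/r_i$, so that $\sum_{x\in O_i}z_x^p\le|O_i|$. Markov's inequality gives $|G|\ge\frac78|O_i|$, which settles the case $A=\emptyset$.

Otherwise, every ratio $\|x-a\|/\|o_i-a\|$ is within $z_x/56$ of $1$. Hence
$$y(G)\ge\tfrac78(6/7)^p|O_i|\,y(o_i)\ge(3/4)^p|O_i|\,y(o_i).$$
For $x\in O_i\setminus G$ we have $1+z_x/56\le z_x/7$. Therefore $y(O_i\setminus G)\le7^{-p}|O_i|\,y(o_i)\le y(G)$. ∎

*Proof of Theorem 1.4.* Let $p$ be finite, and use version (a) of Lemma 2.3. We follow a path from the root for as long as the first alternative of Lemma 2.5 fails. At each node, choose $i$ with $\pi(W_i)\ge2\eta$.

If $i\notin I$, Step 3 has a child with $D_i\le56r_i$. Indeed, either an existing center is that close to $o_i$, or Lemma 2.6 shows that the ball of radius $8r_i$ around $o_i$ has weight at least $\eta$. In the latter case Lemma 2.1 supplies the center.

If $i\in I$, then $i$ is overloaded. By Lemma 2.3, Step 4 has a child that multiplies $D_i^2$ by at most $1-\varepsilon/8$.

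By (2), each center is moved at most $1+(16/\varepsilon)\ln(28/\varepsilon)$ times along this path. The path therefore ends within depth $T=O((k/\varepsilon)\log(1/\varepsilon))$. At its last node, Step 1 records a clustering with costs at most $(1+\varepsilon)^2(1+2\varepsilon)B_i$. This holds for every admissible multiple $B$ of the budgets, which proves the approximation ratio, also when the optimum is zero.

For $p=\infty$, run the algorithm with $p=\lceil\varepsilon^{-1}\ln(2n)\rceil$. The two norms differ by a factor of at most $e^\varepsilon$.

**Run-time Analysis:** A node has $(1/\varepsilon)^{O(\log(k/\varepsilon))}$ children. Generating them and running Step 1 takes time $\big((1/\varepsilon)^{O(\log(k/\varepsilon))}+(k/\varepsilon)^{O(k)}\big)nd$. The bound on $T$ gives the claimed total. ∎

*Proof of Corollary 1.5.* Let $K^*$ be the vector of cluster costs in an optimal solution, and let $\mathsf{OPT}=g(K^*)$. By monotonicity, $K_i^*g(e_i)\le\mathsf{OPT}$. So there are integers $1\le a_i\le1+k/\varepsilon$ with
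$$K_i^*\le B_i:=\frac{a_i\,\varepsilon\,\mathsf{OPT}}{k\,g(e_i)}\le K_i^*+\frac{\varepsilon\,\mathsf{OPT}}{k\,g(e_i)}.$$
The triangle inequality gives $g(B)\le(1+\varepsilon)\mathsf{OPT}$. Apply Theorem 1.4 with budgets $a_i/g(e_i)$ for all $(k/\varepsilon)^{O(k)}$ choices of $a$, and keep the best result. For the right choice, each cost is at most $(1+\varepsilon)B_i$. ∎

## 3 $(1+\varepsilon)$-Approximation for Cost-Balanced $k$-Means and $k$-Median

In this section $1\le p\le2$, the budgets are $1$, and $\mathsf{OPT}$ is the optimum of Definition 1.1. We first shorten the search.

**Lemma 3.1.** *With version (b) of Lemma 2.3, depth $T=O(k/\varepsilon)$ suffices in Algorithm 1.*

*Proof.* Follow the path of Section 2, where a move of center $i$ now multiplies $D_i^2$ by at most $1-\gamma_i^2/8$. Fix $i$, scale so that $B_i=1$, and write $D=D_i$ and $\gamma=\gamma_i$. By (2), there are $O(\log(1/\varepsilon))$ moves with $\gamma>1/2$.

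Consider a move with $\gamma\le1/2$. Put $\rho=D/\gamma$, $s_x=\|x-c_i\|$ and $R_x=\|x-o_i\|$. Let $Y$ consist of $O_i\setminus W_i$ and the last point of $W_i$. By minimality of the prefix, $\sum_{x\in Y}s_x^p>(1+2\varepsilon)^p$. Non-witnesses have $s_x^p\le(1+\varepsilon)^pR_x^p$, and $\sum_{x\in O_i}R_x^p\le1$. Therefore
$$\sum_{\text{witnesses }x\in Y}(s_x^p-R_x^p)\ge(1+2\varepsilon)^p-(1+\varepsilon)^p\ge\varepsilon. \tag{3}$$

Each witness in $Y$ has $\kappa(x)\le\gamma$, so the identity in (1) gives
$$0<s_x^2-R_x^2\le2\gamma s_xD-D^2\le\gamma^2s_x^2\le s_x^2/4.$$
It follows that $\rho<2s_x\le3R_x$. Since $p\le2$,
$$s_x^p-R_x^p\le R_x^{p-2}(s_x^2-R_x^2)\le3\gamma^2\rho R_x^{p-1}.$$
If $2^j\le\rho<2^{j+1}$, then (3) now yields
$$\varepsilon\le6\gamma^2\theta_j,\qquad\text{where }\ \theta_j=\sum_{x\in O_i:\ 2^j\le3R_x}2^jR_x^{p-1}. \tag{4}$$
The numbers $\theta_j$ depend only on the target. Summing a geometric series for each $x$ gives $\sum_{j\in\mathbb Z}\theta_j\le6$.

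Group the moves by $j$ and by the integer $a$ with $2^{-a}\le\gamma<2^{1-a}$. Within a group, $D=\rho\gamma$ varies by a factor of at most $4$, and each move multiplies $D^2$ by at most $1-4^{-a}/8$. As $D$ never increases, the group contains $O(4^a)$ moves. By (4), it is empty unless $4^a\le24\theta_j/\varepsilon$. Summing over $a$ and then over $j$ gives $O(1/\varepsilon)$ moves. ∎

Next we compress the input.

**Lemma 3.2.** *In time $\mathsf{poly}(k)nd+k^{O(k)}$ one can find $A\subseteq X$ with $|A|\le k$ and $Z:=\sum_x\mathrm{dist}(x,A)^p=O(k)\,\mathsf{OPT}^p$.*

*Proof.* Take an optimal target, with all $B_i$ equal to any $B>\mathsf{OPT}$. Start with $A'=\emptyset$. In each of $k$ rounds, let $y(x)=\mathrm{dist}(x,A')^p$, with $y\equiv1$ in the first round. Add $\mathrm{Seeds}(y/y(X))$ to $A'$, using $\eta=1/(2k)$. Stop early if $y(X)=0$.

Call a nonempty cluster *served* if $\mathrm{dist}(o_i,A')\le56r_i$. A served cluster has $y(O_i)\le(57B)^p$. If the cluster maximizing $y(O_i)$ is served, then $y(X)\le k(57B)^p$, and this bound persists. Otherwise, Lemmas 2.6 and 2.1 show that this cluster is served after the round. So after $k$ rounds, $\sum_x\mathrm{dist}(x,A')^p\le k(57B)^p$.

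Let $a(x)$ be the point of $A'$ nearest to $x$. Choose $A\subseteq A'$ of size at most $k$ minimizing $\sum_x\mathrm{dist}(a(x),A)^p$. Since $|A'|=\mathsf{poly}(k)$, this takes time $k^{O(k)}$ once multiplicities and pairwise distances are tabulated.

If $a_i$ is the point of $A'$ nearest to $o_i$, then every $x\in O_i$ satisfies
$$\|a(x)-a_i\|\le2\|a(x)-o_i\|\le2\|a(x)-x\|+2\|x-o_i\|.$$
Comparing $A$ with $\{a_i\}$ and applying Minkowski's inequality gives $Z^{1/p}\le(57+2\cdot58)k^{1/p}B$. ∎

If $Z=0$, assigning points to their nearest centers in $A$ is optimal. Assume from now on that $Z>0$.

**Lemma 3.3.** *In time $\mathsf{poly}(k/\varepsilon)nd$ one can find an affine subspace $H\supseteq A$ of dimension $m=O(k/\varepsilon)$ whose orthogonal projection $P$ satisfies, for all $O\subseteq X$ and $o\in\mathbb R^d$,*
$$\mathrm{cost}_p(O,Po)^p\le\mathrm{cost}_p(O,o)^p+\varepsilon Z/k.$$

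*Proof.* Put $\Delta=\varepsilon Z/k$, and start with the affine hull of $A$. For the current $H$, let
$$x^\perp=x-Px,\qquad\Psi=\sum_x\|x^\perp\|^p\le Z,\qquad M=\sum_{x^\perp\ne0}\|x^\perp\|^{p-2}x^\perp(x^\perp)^{\mathsf T}.$$
Stop if $\Psi=0$. Otherwise apply Lemma A.1 to the vectors $(x^\perp/\|x^\perp\|)^{\otimes2}$, with weights $\|x^\perp\|^p/\Psi$ and error $\varepsilon/(8k)$. After scaling by $\Psi$, this gives a sum $\tilde M$ of $\mathsf{poly}(k/\varepsilon)$ positive semidefinite rank-one matrices, with $\|M-\tilde M\|\le\Delta/8$ in operator norm.

Find a unit vector $v$ in the range of $\tilde M$ with $v^{\mathsf T}\tilde Mv\ge\|\tilde M\|/2$. Power iteration from every vector of an orthonormal basis of the range does this deterministically. If $v^{\mathsf T}\tilde Mv\le\Delta/4$, stop; in this case $\|M\|\le\Delta$.

Otherwise add the direction $v$, which is orthogonal to $H$, to $H$. Since $(1-z)^{p/2}\le1-z/2$ on $[0,1]$, this decreases $\Psi$ by at least $v^{\mathsf T}Mv/2\ge\Delta/16$. So at most $16k/\varepsilon$ directions are added.

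For the final $H$ and $o\notin H$, write $o=Po+tv$ with $v$ a unit vector orthogonal to $H$. Put $a=\|x-Po\|\ge\|x^\perp\|$. Then
$$\|x-o\|^2=a^2-2t\langle x^\perp,v\rangle+t^2\ge a^2-\langle x^\perp,v\rangle^2.$$
Using $(1-z)^{p/2}\ge1-z$, we obtain
$$\|x-o\|^p\ge a^p-\|x^\perp\|^{p-2}\langle x^\perp,v\rangle^2,$$
where the last term is read as zero if $x^\perp=0$. These last terms sum to at most $v^{\mathsf T}Mv\le\Delta$. ∎

*Proof of Theorem 1.3.* By Lemmas 3.2 and 3.3, restricting the centers to $H$ loses a factor $1+O(\varepsilon)$. Replace $x$ by $\hat x=(Px,\|x^\perp\|)\in\mathbb R^{m+1}$, and identify $H$ with the hyperplane whose last coordinate is zero. Distances from data points to points of $H$ are unchanged.

*Rounding.* Let $t_0=(Z/n)^{1/p}$, and let $a(x)$ be the point of $A$ nearest to $x$. Let $t(x)$ be the least number $2^jt_0$, with integer $j\ge0$, that is at least $\|x-a(x)\|$. Round each coordinate of $\hat x-a(x)$ to a multiple of $\varepsilon t(x)/(k(m+1))$.

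The point moves by at most $(\varepsilon/k)(t_0+2\|x-a(x)\|)$. The vector of all displacements therefore has $\ell_p$ norm at most $3(\varepsilon/k)Z^{1/p}=O(\varepsilon)\mathsf{OPT}$. This bounds the change in the cost of any cluster at any center. Since $j\le\lceil\log_2n\rceil$, there are only
$$N=(k/\varepsilon)^{O(k/\varepsilon)}\log(2n)$$
possible locations. We count their multiplicities in a table.

*Search.* Run Algorithm 1 on the rounded multiset, with version (b) of Lemma 2.3 and the depth of Lemma 3.1. Project every proposed center onto $H$. This only brings it closer to a target center in $H$, so the analysis is unchanged. Steps 2–4 need only the $N$ locations and their weights.

*Assignment.* For Step 1, split a location of multiplicity $\nu$ into $O(k^2/\varepsilon)$ bundles of size $\sigma=\max(1,\lfloor\varepsilon\nu/k^2\rfloor)$, the last possibly smaller. Treat each bundle as one job.

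This increases the optimal makespan by a factor of at most $1+\varepsilon$. To see this, take any assignment. At each location, round every share except a largest one down to a multiple of $\sigma$, and give the released copies to that largest share. It had at least $\nu/k$ copies and gains at most $k(\sigma-1)\le\varepsilon\nu/k$.

Expanding the best recorded clustering gives a $(1+O(\varepsilon))$-approximation for $X$. For $p=2$, squaring the ratio gives the guarantee for cost-balanced $k$-means.

**Run-time Analysis:** Compression and expansion take time $\mathsf{poly}(k/\varepsilon)nd+k^{O(k)}+O(N)$. The tree has depth $O(k/\varepsilon)$ and degree $\mathsf{poly}(k/\varepsilon)$, and each node takes time $(k/\varepsilon)^{O(k/\varepsilon)}N$. The search thus costs $J\log(2n)\le J^2+\log^2(2n)$, where $J=(k/\varepsilon)^{O(k/\varepsilon)}$. ∎

## 4 $(1+\varepsilon)$-Approximation for Ordered Norms

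Let $\omega$ be the piecewise linear function with $\omega(j)=w_1+\dots+w_j$ for $0\le j\le n$, constant beyond $n$. It is concave and nondecreasing, and
$$f(v)=\int_0^\infty\omega(|\{x:v_x>t\}|)\,dt,\qquad\omega(az)\le a\,\omega(z)\ \text{ for }a\ge1. \tag{5}$$
Normalize $g(e_1)=1$, so that $g$ lies between the maximum and the sum. Fix an optimal clustering $(O_i,o_i)$ with cluster costs $K_i^*$ and value $\mathsf{OPT}$.

Chakrabarty and Swamy [CS19] give a deterministic polynomial-time algorithm that finds $A\subseteq X$, $|A|\le k$, minimizing $F=f((\mathrm{dist}(x,A))_{x\in X})$ up to a constant factor. Assigning points to their nearest centers in $A$ shows that $\mathsf{OPT}\le kF$, so assume $F>0$. Replacing $o_i$ by the nearest point of $O_i$ at most doubles each distance, so $F=O(k)\mathsf{OPT}$.

By trying $(k/\varepsilon)^{O(k)}$ possibilities, we may assume that we know positive multiples $B_i$ of $\varepsilon F/k^2$ with
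$$K_i^*\le B_i\le K_i^*+\varepsilon F/k^2.$$
Then $g(B)\le(1+O(\varepsilon))\mathsf{OPT}$. It remains to find a clustering with costs at most $(1+O(\varepsilon))B_i$.

Given centers $c_1,\dots,c_k$, round $\|x-c_i\|$ up to the next number $(1+\varepsilon)^j\varepsilon B_i/n$ with integer $j\ge0$. If the distance exceeds $2B_i$, round it to $\infty$ instead. Each center has at most $L=O(\varepsilon^{-1}\log(n/\varepsilon))$ rounded distances. A *cell* is a class of points with the same $k$ rounded distances, so there are at most $L^k$ cells.

**Lemma 4.1.** *One can compute a list of $L^{\mathsf{poly}(k/\varepsilon)}$ center tuples, in time $L^{\mathsf{poly}(k/\varepsilon)}nd$, one of which admits an assignment such that:*

1. *cluster $i$ has rounded cost at most $(1+O(\varepsilon))B_i$;*
2. *from a cell of size $\nu$, each cluster receives either no points or at least $\varepsilon\nu/(2k^2)$ points.*

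*Proof.* Start from every tuple in $A^k$. At a node, branch over every cell, every $i$, and every replacement of $c_i$ from $\mathrm{Moves}(c_i,\pi)$. Here $\pi$ is uniform on the cell, $\eta=\varepsilon/(4k^2)$, and we use version (a). List all nodes down to depth $O((k/\varepsilon)\log(k/\varepsilon))$.

For nonempty $O_i$, let $r_i=B_i/\omega(|O_i|)$. Every $x\in O_i$ has $\mathrm{dist}(o_i,A)\le\|x-o_i\|+\mathrm{dist}(x,A)$. Applying $f$ gives $\mathrm{dist}(o_i,A)\,\omega(|O_i|)\le B_i+F$. So some starting tuple has $D_i\le(1+k^2/\varepsilon)r_i$ for all such $i$.

Call $x\in O_i$ *bad* if $D_i>\varepsilon r_i$ and $x$ is a witness for $(c_i,o_i)$. Suppose at least an $\varepsilon/(2k)$ fraction of some cell is bad. Then some child multiplies $D_i^2$ by at most $1-\varepsilon/8$ for an $i$ with $D_i>\varepsilon r_i$. Within the stated depth, we therefore reach a node at which every cell has a bad fraction below $\varepsilon/(2k)$.

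At this node, the points of $O_i$ that are not bad cost at most $(1+\varepsilon)B_i$ at $c_i$. This follows from the triangle inequality if $D_i\le\varepsilon r_i$, and from Definition 2.2 otherwise. Each of these points is thus within $2B_i$ of $c_i$, and their rounded cost is at most $((1+\varepsilon)^2+\varepsilon)B_i$.

In a cell of size $\nu$, some cluster holds at least $\nu/(2k)$ points that are not bad. Give it all bad points of the cell, and then all shares smaller than $\varepsilon\nu/(2k^2)$. It gains at most $\varepsilon\nu/k$ points, so its share grows by a factor of at most $1+2\varepsilon$. By (5), doing this in every cell increases each rounded cost by at most the same factor. ∎

**Lemma 4.2.** *Given centers that admit an assignment as in Lemma 4.1, one can find an assignment with costs at most $(1+O(\varepsilon))B_i$ in time $2^{\mathsf{poly}(k/\varepsilon)\log^2L}\,\mathsf{poly}(n,d)$.*

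*Proof.* Let $M=\lceil2k^2L^k/\varepsilon^2\rceil$. For $0\le h\le\log_2n$, *batch* $h$ consists of the cells with size in $[M^h,M^{h+1})$. Batches $0,\dots,h$ together contain at most $L^kM^{h+1}$ points.

A *profile* for batch $h$ consists of $k$ right-continuous nonincreasing step functions $N_{i,h}$ on $[0,\infty)$. They jump only at finite rounded distances and eventually vanish. Their positive values have the form $(1+\varepsilon)^j\varepsilon M^h/(2k^2)$ with integer $j\ge0$, and are at most $2L^kM^{h+1}$. There are $O(\varepsilon^{-1}\log M)$ such values. A function is determined by where it drops below each value, so there are $(L+1)^{O((k/\varepsilon)\log M)}$ profiles.

A profile is *feasible* if the batch can be assigned so that, for all $i$ and $t$, cluster $i$ receives at most $N_{i,h}(t)$ points at rounded distance above $t$. Feasibility is a bipartite matching problem: slot $l\le n$ of cluster $i$ accepts rounded distances up to $\min\{t\ge0:N_{i,h}(t)<l\}$.

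Choose one feasible profile per batch. For given $i$ and $t$, let $h$ be the largest index with $N_{i,h}(t)>0$, and put
$$E_i(t)=N_{i,h}(t)+N_{i,h-1}(t).$$
Here $N_{i,-1}=0$, and $E_i(t)=0$ if no such $h$ exists. The batches below $h-1$ contain at most
$$L^kM^{h-1}\le\varepsilon^2M^h/(2k^2)\le\varepsilon N_{i,h}(t)$$
points. By (5), the combined assignment gives cluster $i$ cost at most $(1+\varepsilon)\int\omega(E_i(t))\,dt$.

Conversely, take the assignment of Lemma 4.1 and round its positive counts up to allowed values. By its second property, they grow by a factor of at most $1+\varepsilon$. This gives feasible profiles with $\int\omega(E_i(t))\,dt\le(1+O(\varepsilon))B_i$.

It remains to find such profiles. Split each integral into one term per batch $h$, taken over those $t$ for which $h$ is the largest index with $N_{i,h}(t)>0$. This term depends only on the profiles of batches $h$ and $h-1$, and on the least $t$ at which all $N_{i,h'}$ with $h'>h$ vanish. Round each term up to a multiple of $\varepsilon B_i/(1+\log_2n)$, which adds at most $\varepsilon B_i$ in total.

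Now process the batches in decreasing order by dynamic programming. A state stores the current profile, the $k$ vanishing points and the $k$ partial sums. Sums above a sufficiently large constant times $B_i$ are discarded. There are $2^{\mathsf{poly}(k/\varepsilon)\log^2L}$ states, and we choose a final state minimizing the largest ratio of sum to $B_i$. ∎

*Proof of Theorem 1.6.* Apply Lemma 4.2 for every choice of $B$ and every tuple from Lemma 4.1, and return the best clustering found. Since $a(\log\log n)^2\le a^2+(\log\log n)^4$, we have $2^{\mathsf{poly}(k/\varepsilon)\log^2L}\le2^{\mathsf{poly}(k/\varepsilon)}n^{o(1)}$. ∎

## 5 Lower Bound

*Proof of Proposition 1.7.* Let $N=\lfloor1.01^p\rfloor\ge2$. Take orthonormal vectors $e_0,\dots,e_N$, put $z=\sqrt3\,e_0$, and let $X=\{z,e_1,\dots,e_N\}$. For $j\in[N]$, consider the partition into $\{z,e_j\}$ and the remaining points. With centers $m_j=(z+e_j)/2$ and $0$, both costs are at most $N^{1/p}\le1.01$.

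A pair of centers within a factor $1.01$ for this partition includes a center $c$ within $1.03$ of both $z$ and $e_j$. As $\|z-e_j\|=2$, the parallelogram law gives $\|c-m_j\|^2\le1.03^2-1<1/16$. Distinct midpoints are $1/\sqrt2$ apart, so one pair of centers serves at most two values of $j$. The list serves at least $N/2$ values in expectation, so its expected size is at least $N/4$. ∎

## A Finding Candidate Centers Deterministically

We use the following fact about $n$ weighted real numbers of total weight $1$. Their quantiles at multiples of $\eta/2$ meet every interval of weight at least $\eta$, and weighted selection finds these quantiles in time $O(n/\eta)$.

**Lemma A.1.** *Let $\varphi$ map $n$ points to unit vectors in a Hilbert space, with inner products computable in time $O(d)$. Given a distribution $\pi$ on the points and $0<\delta<1$, one can find in time $\mathsf{poly}(1/\delta)nd$ a multiset $S$ of $O(1/\delta^2)$ points with $\|\mathbb E_S\varphi-\mathbb E_\pi\varphi\|\le\delta$.*

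*Proof.* Discard points of weight zero. First consider a block of $b$ points with weighted mean $\mu$. Having chosen $s_1,\dots,s_j$, put $\xi_j=\sum_{l\le j}(\varphi(s_l)-\mu)$. By averaging, some $s_{j+1}$ in the block has $\langle\xi_j,\varphi(s_{j+1})-\mu\rangle\le0$. Thus $\|\xi_t\|^2\le4t$, and the mean of the first $t$ chosen points is within $2/\sqrt t$ of $\mu$. Using the Gram matrix, this takes time $O(b^2d+bt)$.

In round $j=1,2,\dots$, let $t_j=\lceil64j^4/\delta^2\rceil$, and stop if fewer than $4t_j$ points remain. Otherwise cut the points into blocks of size $2t_j$. Replace each full block by $t_j$ points that share its weight equally.

The round removes at least a quarter of the points and moves the overall mean by at most $\delta/(4j^2)$. These errors sum to less than $\delta/2$, and the total time is $O(\sum_j(3/4)^jnt_jd)=O(nd/\delta^4)$. At the end, $O(\delta^{-2}\log^4(2n))$ points remain. Apply the block procedure to all of them with $t=\lceil16/\delta^2\rceil$. ∎

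*Proof of Lemma 2.1.* The radius of the ball is unknown, so we first find a suitable length scale using an expander.

Choose a perfect square $N\in[2n/\eta,8n/\eta]$. Form a sequence $z_1,\dots,z_N$ of points of $X$ containing each $x$ at least $\lfloor N\pi(x)\rfloor$ times. The explicit Margulis–Gabber–Galil graph on $N$ vertices is $8$-regular, with nontrivial eigenvalues at most $5\sqrt2$ in absolute value [HLW06, Section 8]. A suitable power of it has degree $\mathsf{poly}(1/\eta)$ and normalized nontrivial eigenvalues at most $\lambda=\eta^2/100$ in absolute value. For a random edge $(a,b)$ of this power and any vectors $F_1,\dots,F_N$,
$$\big|\,\mathbb E\langle F_a,F_b\rangle-\|\mathbb EF_a\|^2\,\big|\le\lambda\,\mathbb E\|F_a\|^2. \tag{6}$$

Compute $O(\eta^{-2})$ quantiles of the edge lengths $\|z_a-z_b\|$ that meet every interval containing an $\eta^2/9$ fraction of these lengths. For each quantile $\tau$, let $\varphi_\tau$ be the feature map of the Gaussian kernel
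$$\langle\varphi_\tau(x),\varphi_\tau(x')\rangle=\eta^{\|x-x'\|^2/\tau^2}.$$
For $\tau=0$, use the indicator of $x=x'$. Apply Lemma A.1 to $\varphi_\tau$ and the uniform distribution on the sequence, with $\delta=\eta^3/20$. The seeds are all the points obtained.

Fix a ball of radius $R$ and weight at least $\eta$. Let $U$ be the set of indices $a$ with $z_a$ in the ball. Then $\alpha:=|U|/N\ge\eta-n/N\ge\eta/2$, and so $\lambda\alpha\le\eta\alpha^2/50$.

By (6) for the indicator of $U$, at least a $0.99\alpha^2$ fraction of the edges lie inside $U$. Let $\tau_0$ be their median length. At least a $0.49\alpha^2\ge\eta^2/9$ fraction of all edges have length in $[\tau_0,2R]$, so one of our quantiles $\tau$ lies in this interval.

Now take $F_a=\mathbf 1_U(a)\varphi_\tau(z_a)$ and $\bar F=\mathbb EF_a$. The kernel is nonnegative, and it is at least $\eta$ on at least half of the edges inside $U$. By (6),
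$$\langle\mathbb E\varphi_\tau(z_a),\bar F\rangle\ge\|\bar F\|^2\ge0.49\eta\alpha^2-\lambda\alpha\ge\eta^3/10.$$
Since $\|\bar F\|\le1$, some seed $s$ has $\langle\varphi_\tau(s),\bar F\rangle\ge\eta^3/20\ge\eta^9$. The kernel is then at least $\eta^9$ on $(s,z_a)$ for some $a\in U$. Hence $\|s-z_a\|\le3\tau\le6R$, and $s$ is within $7R$ of the center. ∎

*Proof of Lemma 2.3.* Let $u_x=(x-c)/\|x-c\|$, or any unit vector if $x=c$. Let $D=\|o-c\|$ and $v=(o-c)/D$. By assumption, the points with $\langle u_x,v\rangle\ge\gamma$ have weight at least $\eta$. Without knowing $v$, we first compute a set of unit vectors containing some $w$ with $\langle w,v\rangle\ge\beta/2$.

*Version (a).* Let $q$ be the least even integer with $q\ge\log_2(2/\eta)$. Apply Lemma A.1 to $u_x^{\otimes q}$ with $\delta=\eta\varepsilon^{q/2}/2$, and take the vectors $\pm u_s$ for the returned points $s$. We have $\mathbb E_\pi\langle u_x,v\rangle^q\ge\eta\varepsilon^{q/2}$, and $v^{\otimes q}$ is a unit vector. So some returned $s$ satisfies
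$$\langle u_s,v\rangle^q\ge\eta\varepsilon^{q/2}/2\ge(\sqrt\varepsilon/2)^q.$$

*Version (b).* Use a grid to build a $(\sqrt\varepsilon/4)$-net $\mathcal V$ of the unit sphere, of size $(d/\varepsilon)^{O(d)}$. For $v'\in\mathcal V$, let $t_{v'}$ be the largest threshold for which $X_{v'}=\{x:\langle u_x,v'\rangle\ge t_{v'}\}$ has weight at least $\eta$.

In any subfamily of these sets, some point lies in at least an $\eta$ fraction of them. Greedy selection therefore hits all the sets with $O(\eta^{-1}\log|\mathcal V|)$ points. Take the directions of these points. For the $v'$ nearest to $v$ we have $t_{v'}\ge3\gamma/4$, so the point hitting $X_{v'}$ has $\langle u_x,v\rangle\ge\gamma/2$.

*Step length.* By the triangle inequality, every witness satisfies $D/2\le\|x-c\|\le2D/\varepsilon$. So one of $O(1/\eta)$ quantiles $t$ of the distances to $c$ lies in this interval. Let $\mathrm{Moves}(c,\pi)$ consist of the points $c+2^{-j}tw$, over all quantiles $t$, all directions $w$ found above, and all integers $0\le j\le\log_2(8/\varepsilon^2)$.

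For the right $t$, we have $\beta D/2\in[\varepsilon^2t/4,\,t]$. Hence some $h=2^{-j}t$ lies in $[\beta D/4,\beta D/2]$. For the right $w$,
$$\|c+hw-o\|^2\le D^2-h\beta D+h^2\le(1-\beta^2/8)D^2.\qquad∎$$
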